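# Exact rates for demographic parity under a parametric integral probability metric

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation is useful only if the decisions made from it are fair. Kim et al. (2022) proposed measuring the fairness of a representation by the integral probability metric (IPM) of one sigmoid neuron. Their quantitative guarantee for the demographic parity (DP) of decisions covers linear classifiers only. We determine the exponent of this guarantee for every classifier definable in an o-minimal structure, which includes standard neural networks, kernel machines and tree ensembles. For $m$-dimensional representations with bounded densities and sigmoid IPM at most $\epsilon$, the worst-case DP gap is $\epsilon^{2/(r+2)+o(1)}$. Here $r$ is the largest number of nonzero principal curvatures of the decision boundary. Singularities of the boundary do not affect the exponent, and the upper bound is uniform over all weights of a fixed architecture. No fixed ReLU discriminator, however large, improves the exponent. Other discriminators do: the best exponent that $p$ parameters can guarantee for all such classifiers is $1-\Theta(p^{-1/(m-1)})$.

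## 1. Introduction

Automated decisions about loans, jobs and medical care should not favor one sensitive group over another. Learning fair representation (LFR) addresses this before the task is known. One party encodes the data so that the groups look alike, and other parties build classifiers on the encoding (Zemel et al., 2013). Similarity is usually judged by a discriminator, so the value of LFR depends on what fooling that discriminator implies.

Kim et al. (2022) argued that a single sigmoid neuron is enough. Suppose its IPM is at most $\epsilon$. They bounded the differences between the groups' moments of a prediction score by $O(\epsilon^{1/3})$ for Barron functions, and by $O(\epsilon)$ for a class containing radial basis function (RBF) machines. Their experiments mainly report a different quantity, the gap between the groups' rates of positive *decisions*. For $\epsilon>0$, their theory bounds this gap only when the score is linear.

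This leaves two questions. How well does one neuron control the decisions of a given nonlinear classifier? How much can a larger parametric discriminator improve on it? We answer both at the level of exponents. The first answer depends on a single integer $r$, the curvature rank of the decision boundary.

| Prediction model on $\mathbb R^m$ | $r$ | Worst-case DP gap |
|---|---|---|
| ReLU network or tree ensemble | $0$ | $\epsilon^{1+o(1)}$ |
| ReLU layers, a bottleneck of width $k$, then any standard model | $\le k-1$ | at most $\epsilon^{2/(k+1)+o(1)}$ |
| Almost every RBF machine, or sigmoid network of width $\ge m$ | $m-1$ | $\epsilon^{2/(m+1)+o(1)}$ |

RBF machines thus have the best possible rate for scores and the worst possible rate for decisions.

Section 2 reviews earlier studies and Section 3 sets up the problem. Section 4 states the results and Section 5 concludes. All proofs are in Appendix A. Our contributions are the following.

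- We find the exact exponent of the sigmoid IPM guarantee for each definable classifier, with no restriction on its weights or singularities.
- We show that deep ReLU discriminators have the same exponents as one neuron.
- We find the optimal trade-off between the number of parameters of a discriminator and the exponent it guarantees.

## 2. Related works

**Learning fair representations.** Adversarial LFR was developed by Edwards & Storkey (2016) and Madras et al. (2018). The closest work after Kim et al. (2022) is Park et al. (2025). They use one ReLU neuron and control $\beta$-Hölder scores with exponent $\min\{1,2\beta/(m+3)\}$, apart from the critical value of $\beta$. Decisions are discontinuous and fall outside these classes.

**Comparison with one-dimensional projections.** Bobkov & Götze (2024) bound the Wasserstein distance on a ball by the power $2/(m+2)$ of its max-sliced version. Niles-Weed & Shkrob (2026) show that this power is optimal. For $\beta$-smooth densities, Gerber et al. (2023) bound total variation by the halfspace discrepancy with the sharp exponent $2\beta/(2\beta+m+1)$. These exponents decay with $m$ and do not depend on the classifier. Zaitsev (1994) showed that, for unrestricted distributions, halfspaces do not even control a planar quadrant. Ongie et al. (2020) and Kumar (2026) give related obstructions to representing piecewise linear functions and trees by shallow networks.

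**Geometric tools.** We use the Yomdin–Gromov parametrization in the form of Pila & Wilkie (2006), and the oscillatory integral estimate of Littman (1963). Polyhedral approximation of convex bodies is classical (Dudley, 1974), as is piecewise polynomial approximation of smooth boundaries (Korostelev & Tsybakov, 1993). The idea of measuring curvature through coverings by boxes appears in Oberlin (2003). Iterating a covering after affine rescaling is familiar from decoupling (Bourgain & Demeter, 2015).

## 3. Worst-case DP under a parametric IPM

### 3.1 Notations and Preliminaries

**Notations.** Let $m\ge2$ and $\mathcal Z=(0,1)^m$. An encoder $h$ maps an input $\mathbf X$ and a sensitive variable $S\in\{0,1\}$ into $\mathcal Z$. Let $\mathbb P_s$ be the law of $h(\mathbf X,S)$ given $S=s$. The IPM of a discriminator class $\mathcal V$ is
$$d_{\mathcal V}(\mathbb P_0,\mathbb P_1)=\sup_{v\in\mathcal V}\Big|\int v\,d(\mathbb P_0-\mathbb P_1)\Big|.$$

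**Fairness for DP.** We identify the classifier of a score $f$ with the set $A=\{z\in\mathcal Z:f(z)>0\}$. Its DP gap is $|\mathbb P_0(A)-\mathbb P_1(A)|$. Fix $M>1$, and let $\mathcal P_M$ be the set of probability measures on $\mathcal Z$ with density at most $M$. The best guarantee that $\mathcal V$ gives for $A$ is
$$\rho_{\mathcal V}(A,\epsilon)=\sup\big\{|\mathbb P_0(A)-\mathbb P_1(A)|:\ \mathbb P_0,\mathbb P_1\in\mathcal P_M,\ d_{\mathcal V}(\mathbb P_0,\mathbb P_1)\le\epsilon\big\}.$$
Throughout, $0<\epsilon\le1/2$.

**The sigmoid IPM.** Let $\sigma(t)=1/(1+e^{-t})$. Let $\mathcal V_{sig,q}$ consist of the functions $\sigma\circ g$, where $g$ is a polynomial of degree at most $q$. The class of Kim et al. (2022) is $\mathcal V_{sig}=\mathcal V_{sig,1}$. For $q=1$, the following identity is a sharp form of their Lemma A.1.

**Proposition 3.1.** $d_{\mathcal V_{sig,q}}(\mathbb P_0,\mathbb P_1)=\sup_{\deg g\le q}|\mathbb P_0(g>0)-\mathbb P_1(g>0)|.$

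### 3.2 Tame classifiers and their curvature rank

Fix an o-minimal expansion of the real field containing the exponential function. We call its definable sets and functions *tame*. For concreteness, the reader may take the structure generated by polynomials, $\exp$ and the Gaussian distribution function (Speissegger, 1999).

A family $\{A_w\}$ indexed by real vectors is tame if $\{(w,z):z\in A_w\}$ is tame. Any fixed architecture built from ReLU, sigmoid, GELU, softmax, normalization, RBF or threshold units gives a tame family of classifiers as its weights vary.

The *decision boundary* $\Gamma(A)$ is the set of points of $\mathcal Z\cap\partial A$ near which $\partial A$ is a $C^2$ hypersurface with $A$ on exactly one side. The *curvature rank* $r(A)$ is the maximum over $\Gamma(A)$ of the number of nonzero principal curvatures. We set $r(A)=0$ if $\Gamma(A)$ is empty. Thus $0\le r(A)\le m-1$, and edges, cusps and other singular points do not enter the definition.

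## 4. Theoretical studies of parametric IPMs

### 4.1 DP-fairness of a tame classifier under $\mathcal V_{sig}$

**Theorem 4.1.**

(i) *Let $\{A_w\}$ be a tame family with $r(A_w)\le r$ for all $w$. For every $\eta>0$ there is $C$ such that, for all $w$ and $\epsilon$,*
$$\rho_{\mathcal V_{sig}}(A_w,\epsilon)\le C\epsilon^{\frac2{r+2}-\eta}.$$
*If $r=0$, the bound $C\epsilon\log^{m+1}(1/\epsilon)$ holds.*

(ii) *Let $A$ be tame with $0<\operatorname{vol}A<1$ and $r(A)=r$. There is $c>0$ such that, for all $\epsilon$,*
$$\rho_{\mathcal V_{sig}}(A,\epsilon)\ge c\,\epsilon^{\frac2{r+2}}.$$

(iii) *If $r\ge1$ in (ii), there are pairs of absolutely continuous laws whose sigmoid IPM tends to $0$ while the DP gap of $A$ stays bounded away from $0$.*

The lower bound holds for each individual classifier. The uniformity in (i) matters for LFR, because the downstream user chooses the weights after seeing the representation.

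Part (iii) shows that the density bound cannot be dropped. It can be enforced by adding independent uniform noise to the representation and rescaling. By Proposition 3.1, this does not increase the sigmoid IPM.

The main step toward (i) is a geometric statement.

**Theorem 4.2.** *Let $\{A_w\}$ be a tame family with $r(A_w)\le r$, and let $\eta>0$. There is $C$ such that, for all $w$ and $\epsilon$, some union $A'$ of at most $C\epsilon^{-\frac r{r+2}-\eta}$ simplices with disjoint interiors satisfies*
$$\operatorname{vol}(A_w\triangle A')\le C\epsilon^{\frac2{r+2}-\eta}.$$

In other words, volume error $\delta$ costs at most $\delta^{-r/2-o(1)}$ simplices. The difficulty lies at the singularities. A product of two discs in $\mathbb R^4$ has $r=1$. Replacing both discs by polygons of accuracy $\delta$ takes about $\delta^{-1}$ simplices, whereas the theorem needs only $\delta^{-1/2-o(1)}$.

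### 4.2 DP-fairness for standard prediction models

The next proposition gives the table in Section 1.

**Proposition 4.3.**

(a) *If $f$ is affine on each cell of a finite hyperplane arrangement, then $r(\{f>0\})=0$.*

(b) *If $u:\mathcal Z\to\mathbb R^k$ is a ReLU network and $g$ is tame, then $r(\{g\circ u>0\})\le k-1$.*

(c) *Let $f_w$ be a fully connected sigmoid network whose first hidden layer has width at least $m$, or an RBF expansion with free centers and coefficients. For almost every $w$ and all but finitely many $\tau$, the classifier $\{f_w>\tau\}$ is constant or has curvature rank $m-1$.*

### 4.3 Extension to other parametric IPMs

The usual way to strengthen a discriminator is to add ReLU layers. This changes none of the exponents.

**Corollary 4.4.** *Let $\mathcal V=\{\sigma\circ f_w\}$, where $f_w$ ranges over a fixed fully connected ReLU architecture with unrestricted weights. For every tame $A$ with $0<\operatorname{vol}A<1$,*
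$$\rho_{\mathcal V}(A,\epsilon)=\epsilon^{\frac2{r(A)+2}+o(1)}.$$

We now optimize over all discriminators of a given size. A *$p$-parameter class* is a class $\mathcal V=\{v(w,\cdot):w\in W\}$, where $W\subset\mathbb R^p$ and $v:W\times\mathcal Z\to[0,1]$ are tame. Define
$$\alpha(\mathcal V)=\sup\{\alpha\ge0:\ \rho_{\mathcal V}(A,\epsilon)=O(\epsilon^\alpha)\text{ for every tame }A\}.$$
Let $\alpha_p$ be the supremum of $\alpha(\mathcal V)$ over all $p$-parameter classes. The discriminator is fixed first, and the classifier may be arbitrarily larger than it. Theorem 4.1 gives $\alpha(\mathcal V_{sig})=2/(m+1)$.

**Theorem 4.5.** *There are $c_m,C_m>0$ such that, for all $p\ge1$,*
$$c_m\,p^{-1/(m-1)}\le1-\alpha_p\le C_m\,p^{-1/(m-1)}.$$

So no tame parametric discriminator controls all tame classifiers at a linear rate, but a fixed one can come arbitrarily close. A single neuron with polynomial features also comes arbitrarily close.

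**Corollary 4.6.** *For every $\eta>0$ there is $q=q(m,\eta)$ with $\alpha(\mathcal V_{sig,q})\ge1-\eta$.*

### 4.4 Extension to other fairness measures

The results concern an arbitrary pair of laws in $\mathcal P_M$. They apply to equal opportunity and equalized odds when the laws of the representation given $S$ and the label belong to $\mathcal P_M$.

## 5. Conclusion

The curvature rank of a decision boundary determines the rate at which one sigmoid neuron controls its DP gap. ReLU discriminators have the same rate. The best exponent available from $p$ parameters falls short of $1$ by order $p^{-1/(m-1)}$.

These are statements for fixed dimension and architecture, and the constants are not explicit. We have not determined the subpolynomial factor in Theorem 4.1 or addressed the cost of computing the IPMs. It also remains open whether polynomial features attain the optimal trade-off of Theorem 4.5.

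# Appendix

## A. Theoretical proofs

Constants $c,C$ may depend on $m$, $M$, $\eta$, fixed degrees and the tame family under discussion. They never depend on the member of the family or on a scale parameter. We use three facts about tame sets.

**(T1) Basic properties** (van den Dries, 1998).

- A set defined from tame sets by a first-order formula is tame. In particular, $\{\Gamma(A_w)\}$ is a tame family whenever $\{A_w\}$ is.
- Members of a tame family have boundedly many connected components. A point can be chosen from each nonempty member by a tame function of the index.
- The dimension of a tame set agrees with its Hausdorff dimension. It is not increased by tame maps, and it is preserved by closure and by tame maps with finite fibers.
- The boundary of a tame subset of $\mathbb R^n$ has dimension less than $n$.
- If $\dim X=j$ and $k$ is finite, the points of $X$ near which it is not a $j$-dimensional $C^k$ submanifold form a tame set of dimension less than $j$.

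**(T2) Parametrization** (Pila & Wilkie, 2006, Section 5). Let $\{X_w\}$ be a uniformly bounded tame family of sets of dimension at most $j$, and fix $k$. Each $X_w$ is the union of the images of at most $C$ maps $(0,1)^j\to X_w$ of class $C^k$, whose derivatives up to order $k$ are bounded by $C$. These *charts* depend tamely on $w$.

**(T3) Tubes.** Let $\{X_w\}$ be a tame family in $\mathbb R^n$. The points of $[0,1]^n$ within distance $a$ of $\partial X_w$ have volume at most $Ca$. Indeed, for $a<1$, (T2) covers $\partial X_w\cap[-1,2]^n$ by $Ca^{1-n}$ balls of radius $a$.

### A.1 Proof of Proposition 3.1

Since $\sigma(t)=\int\mathbb I(t>\tau)\sigma'(\tau)\,d\tau$, the left side is at most the right side. Conversely, $\sigma(n^2g-n)\to\mathbb I(g>0)$ pointwise, and dominated convergence applies. $\square$

### A.2 Proof of Theorem 4.2

The first lemma shows that only $\Gamma(A)$ needs to be covered.

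**Lemma A.1.** *If $A$ is tame and an open convex set $U\subset\mathcal Z$ misses $\Gamma(A)$, then $\mathbb I_A$ is almost everywhere constant on $U$.*

*Proof.* Let $E$ be the set of points of $\partial A$ near which it is not a $C^2$ hypersurface. This set is closed, and $\dim E\le m-2$ by (T1). Since $U$ misses $\Gamma(A)$, every point of $U\setminus E$ has a neighborhood on which $\mathbb I_A$ is almost everywhere constant.

It remains to see that $U\setminus E$ is connected. Given two of its points, the lines that pass through either point and meet $E$ fill a set of dimension at most $m-1$. Any point of $U$ outside this set is joined to both by segments avoiding $E$. $\square$

The next lemma is the key step. Its constant does not depend on the shape of $T$.

**Lemma A.2.** *Let $\{A_w\}$ be a tame family with $r(A_w)\le r$, and put $\kappa=r/(r+2)$. There is $C_0$ with the following property. For every $w$, every closed parallelepiped $T$ of positive volume and every $\lambda\in(0,1)$, the set $\Gamma(A_w)\cap T$ is covered by at most $C_0\lambda^{-\kappa}$ closed parallelepipeds of volume $\lambda\operatorname{vol}T$.*

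*Proof.* Let $\Lambda$ be an affine bijection taking $T$ to $[0,1]^m$, and put
$$\Sigma=\Lambda(\Gamma(A_w))\cap(-2,2)^m.$$
These $C^2$ hypersurfaces form a tame family indexed by $(w,\Lambda)$. The number of nonzero principal curvatures is the rank of the Hessian of a defining function on the tangent space, so it is preserved by $\Lambda$. We must cover $\Sigma$ by $C_0\lambda^{-\kappa}$ closed boxes of volume $\lambda$. It suffices to cover a dense subset.

For $j\le r$, let $\Sigma_j$ be the relative interior of the set where the rank equals $j$. In any nonempty open subset of $\Sigma$, the points of maximal rank form an open set. Hence $\bigcup_j\Sigma_j$ is dense. Fix $j$ with $\Sigma_j\ne\emptyset$.

*The tangent hyperplanes.* Let $\widehat\Sigma_j$ be the set of pairs $(z,n)$, where $z\in\Sigma_j$ and $n$ is a unit normal at $z$. Define $G(z,n)=(n,n^\top z)$. A tangent vector $u$ satisfies $n^\top u=0$, so
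$$dG(u)=\big(dn(u),\ z^\top dn(u)\big).\tag{A.1}$$
Thus $G$ is a $C^1$ map of constant rank $j$. Its image $Y$ is tame and is a countable union of $j$-dimensional submanifolds, so $\dim Y=j$.

Let $Y^\circ$ be the set of points near which $Y$ is a $j$-dimensional $C^1$ submanifold. By (T1), $\dim(Y\setminus Y^\circ)<j$. The image under $G$ of any nonempty open set has dimension $j$, so $G^{-1}(Y^\circ)$ is dense in $\widehat\Sigma_j$.

Suppose $G(z,n)=y=(n,b)\in Y^\circ$. Then $dG$ maps onto the tangent space $T_yY^\circ$, and (A.1) gives
$$n^\top z=b,\qquad \dot n^\top z=\dot b\quad\text{for all }(\dot n,\dot b)\in T_yY^\circ.\tag{A.2}$$
The vectors $\dot n$ form a $j$-dimensional space orthogonal to $n$. Let $\Pi(y)$ be the orthogonal projection onto the span of this space and $n$. It has rank $j+1$. By (A.2), the vector $\zeta(y)=\Pi(y)z$ depends only on $y$. The sets
$$\{(y,\Pi(y),\zeta(y)):y\in Y^\circ\}$$
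therefore form a uniformly bounded tame family of dimension $j$. By (T2), each is covered by $C$ charts $t\mapsto(n(t),b(t),\Pi(t),\zeta(t))$ with bounded $C^2$ norms.

*The boxes.* Let $0<s\le1$, and divide $(0,1)^j$ into $\lceil1/s\rceil^j$ cubes of side at most $s$. Fix a chart, a cube and a point $t_0$ of that cube. Suppose $G(z,n)=(n(t),b(t))$ for some $t$ in the cube.

By (A.2), the function $t'\mapsto n(t')^\top z-b(t')$ and its gradient both vanish at $t$. Its second derivatives are bounded. Also $\Pi(t)z=\zeta(t)$. Hence
$$|n(t_0)^\top z-b(t_0)|\le Cs^2,\qquad\|\Pi(t_0)z-\zeta(t_0)\|\le Cs,\qquad\|z\|\le C.$$
All such $z$ lie in one box, which has one side $Cs^2$, $j$ sides $Cs$ and all other sides $C$. Its volume is $C_1s^{j+2}$, and we may assume $C_1\ge1$. Choose $s$ so that this volume is $\lambda$. The number of boxes is then at most $C\lambda^{-j/(j+2)}\le C\lambda^{-\kappa}$. Summing over $j$ finishes the proof. $\square$

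**Proof of Theorem 4.2.** We may assume $\kappa+\eta<1$. Fix $\lambda\in(0,1/2)$ so small that
$$C_0\lambda^{-\kappa}\le B:=\lfloor\lambda^{-\kappa-\eta/2}\rfloor.$$
Let $n$ be the least integer with $\lambda^n\le\epsilon$. Then $n\le C\log(1/\epsilon)$ and $B^n\le C\epsilon^{-\kappa-\eta/2}$.

Build a tree of parallelepipeds of depth $n$ with root $T_\emptyset=[0,1]^m$. The children $T_{\omega1},T_{\omega2},\dots$ of $T_\omega$ are the at most $B$ parallelepipeds given by Lemma A.2. They may overlap, so we set $R_\emptyset=\mathcal Z$ and
$$R_{\omega i}=(R_\omega\cap T_{\omega i})\setminus\bigcup_{i'<i}T_{\omega i'},\qquad U_\omega=R_\omega\setminus\bigcup_iT_{\omega i}.$$
The sets $U_\omega$ at depths less than $n$ and the sets $R_\omega$ at depth $n$ partition $\mathcal Z$. Since $R_\omega\subset T_\omega$, the latter have total volume at most
$$B^n\lambda^n\le C\epsilon^{1-\kappa-\eta/2}.$$

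Each $U_\omega$ misses $\Gamma(A_w)$. It is a Boolean combination of $\mathcal Z$ and at most $Bn$ parallelepipeds, namely the children of $\omega$ and of its ancestors. Up to a null set, it is thus a union of open cells of an arrangement of $L\le2m(Bn+1)$ hyperplanes. By Lemma A.1, each of these cells lies almost entirely inside or almost entirely outside $A_w$.

Let $A'$ be the union, over all $\omega$, of the closures of the cells lying inside. Then $\operatorname{vol}(A_w\triangle A')$ satisfies the required bound. Triangulate each cell using only its vertices. The arrangement has at most $L^m$ vertices, so each $\omega$ contributes at most $L^{m(m+1)}$ simplices. The total is at most $nB^nL^{m(m+1)}\le C\epsilon^{-\kappa-\eta}$. $\square$

### A.3 Proof of Theorem 4.1

We first show that a simplex costs only a polylogarithmic factor, whatever its shape. The lemma is stated for polynomials so that it also serves for Corollary 4.6.

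**Lemma A.3.** *Let $\mathbb P_0,\mathbb P_1\in\mathcal P_M$ satisfy $d_{\mathcal V_{sig,q}}(\mathbb P_0,\mathbb P_1)\le\epsilon$. Let $E$ be a Boolean combination of $k$ sets $\{g_j>0\}$ with $\deg g_j\le q$. Then*
$$|\mathbb P_0(E)-\mathbb P_1(E)|\le C\epsilon\log^k(1/\epsilon),$$
*where $C$ depends only on $m,M,q,k$.*

*Proof.* Put $\nu=\mathbb P_0-\mathbb P_1$. Discard zero polynomials and normalize so that $\sup_{\mathcal Z}|g_j|=1$. Almost everywhere, $\mathbb I_E$ is a multilinear polynomial in the signs of the $g_j$, with coefficients in $[-1,1]$. The constant term integrates to zero. It therefore suffices to bound $\int\prod_{j\le l}\operatorname{sign}(g_j)\,d\nu$ for $1\le l\le k$.

Let $\gamma=\epsilon^{2q}$ and define
$$s(t)=\frac2\pi\Big(\arctan\frac t\gamma-\arctan\gamma t\Big)=\frac1{\pi i}\int_{\gamma\le|a|\le1/\gamma}\frac1{1-iat}\,\frac{da}a.\tag{A.3}$$
Then $|s|\le1$, and $|s(t)-\operatorname{sign}t|\le2\sqrt\gamma$ for $\sqrt\gamma\le|t|\le1$. The inequality of Brudnyi & Ganzburg (1973) gives $\operatorname{vol}\{z\in\mathcal Z:|g_j(z)|\le t\}\le4mt^{1/q}$. Replacing every sign by $s$ thus changes the integral by at most $C\epsilon$.

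For complex $w_j$ with positive real parts, Feynman's identity states that
$$\prod_{j\le l}w_j^{-1}=\mathbb E\Big(\sum_{j\le l}\xi_jw_j\Big)^{-l},$$
where $\xi$ is uniform on the probability simplex. It follows by writing the left side as $\int_{\mathbb R_+^l}e^{-\sum_jx_jw_j}dx$ and integrating along rays. Taking $w_j=1-ia_jg_j$ shows that $\prod_j(1-ia_jg_j)^{-1}$ is an average of functions $u(g)$, where $u(t)=(1-it)^{-l}$ and $\deg g\le q$. By Proposition 3.1,
$$\Big|\int u(g)\,d\nu\Big|=\Big|\int u'(\tau)\,\nu(g>\tau)\,d\tau\Big|\le\|u'\|_1\,\epsilon\le\pi l\epsilon.$$
The mixing measure in (A.3) has total variation $\frac4\pi\log\frac1\gamma$. Hence
$$\Big|\int\prod_{j\le l}s(g_j)\,d\nu\Big|\le\pi l\epsilon\Big(\frac4\pi\log\frac1\gamma\Big)^l,$$
which proves the lemma. $\square$

**Proof of Theorem 4.1(i).** Take $A'$ from Theorem 4.2. Apply Lemma A.3 to each simplex, with $q=1$ and $k=m+1$. This gives
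$$|\mathbb P_0(A_w)-\mathbb P_1(A_w)|\le C\epsilon^{-\frac r{r+2}-\eta}\,\epsilon\log^{m+1}(1/\epsilon)+CM\epsilon^{\frac2{r+2}-\eta}.$$
Since $\eta$ is arbitrary, the first claim follows.

If $r=0$, each of the boundedly many components of $\Gamma(A_w)$ lies in a hyperplane. By Lemma A.1, $A_w$ is then a union of boundedly many simplices with disjoint interiors, up to a null set. Lemma A.3 gives the second claim. $\square$

**Proof of Theorem 4.1(ii) and (iii).** By Lemma A.1, $\Gamma(A)$ is nonempty. Its points of rank $r$ form a relatively open set. By (T1), $\Gamma(A)$ is $C^{m+2}$ near one of them.

Use orthonormal coordinates $z=(z',z_m)$ centered at that point. Choose them so that $A$ agrees locally, up to a null set, with $\{z_m>\varphi(z')\}$, where $\varphi(0)=0$ and the leading $r\times r$ block of $\nabla^2\varphi(0)$ is invertible. Let $\beta$ be a smooth probability density supported in a sufficiently small ball about $0\in\mathbb R^{m-1}$.

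*An oscillatory integral.* Littman's estimate states that, uniformly in $\xi'$,
$$I(\xi)=\int\beta(z')e^{i(\xi'^\top z'+\xi_m\varphi(z'))}\,dz'\quad\text{satisfies}\quad|I(\xi)|\le C|\xi_m|^{-r/2}.\tag{A.4}$$
We recall the proof. The case $r=0$ is trivial. Otherwise, freeze all coordinates except the first $r$, which we denote by $x$. The squared modulus of the integral in $x$ is at most
$$\int\Big|\int\beta(x+u)\beta(x)e^{i\xi_m(\varphi(x+u)-\varphi(x))}\,dx\Big|\,du.$$
On the support, $(\varphi(x+u)-\varphi(x))/\|u\|$ has gradient bounded away from zero and bounded $C^{r+2}$ norm. Integrating by parts $r+1$ times bounds the inner integral by $C(1+|\xi_m|\|u\|)^{-r-1}$. Its integral over $u\in\mathbb R^r$ is at most $C|\xi_m|^{-r}$. Taking square roots and integrating over the frozen coordinates proves (A.4).

*A signed measure near the boundary.* Choose $\chi\in C_c^\infty(-1,1)$ with $\chi^{(m)}(0)=-1$, and set $\psi=\chi^{(m+1)}$. Then $\int_0^\infty\psi=1$. Moreover, $\widehat\psi$ is a Schwartz function vanishing to order at least $m+1$ at $0$. For small $\delta$, let $\nu$ have density
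$$\beta(z')\,\psi\Big(\frac{z_m-\varphi(z')}\delta\Big).$$
This measure is supported in $\mathcal Z$, has total mass $0$, and satisfies
$$\nu(A)=\delta,\qquad\widehat\nu(\xi)=\delta\,\widehat\psi(\delta\xi_m)\,I(\xi).$$

For a unit vector $\theta$, the function $\tau\mapsto\nu(\theta^\top z>\tau)$ is continuous and compactly supported. Its Fourier transform at $t$ has modulus $|\widehat\nu(t\theta)|/|t|$, which is zero if $\theta_m=0$. If $\theta_m\ne0$, Fourier inversion, (A.4) and the substitution $u=\delta t\theta_m$ give
$$|\nu(\theta^\top z>\tau)|\le C\delta^{1+r/2}\int|\widehat\psi(u)|\,|u|^{-1-r/2}\,du\le C\delta^{1+r/2}.$$

For (ii), let $\mathbb P_0$ and $\mathbb P_1$ be the uniform law on $\mathcal Z$ plus and minus $c_0\nu$. If the constant $c_0>0$ is small, both lie in $\mathcal P_M$. Their DP gap is $2c_0\delta$, and their sigmoid IPM is at most $C\delta^{1+r/2}$ by Proposition 3.1. Take $\delta=c\,\epsilon^{2/(r+2)}$.

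For (iii), normalize the positive and negative parts of $\nu$, each of which has mass $\delta\|\psi\|_1/2$. The DP gap is then $2/\|\psi\|_1$, while the sigmoid IPM is at most $C\delta^{r/2}$. $\square$

### A.4 Proofs of Proposition 4.3 and Corollary 4.4

**Proof of Proposition 4.3.** The points of maximal rank form a relatively open subset $\Gamma'$ of the decision boundary. If $\Gamma'$ is nonempty and lies in finitely many hyperplanes, then an open part of it lies in one of them, and the rank is $0$. This proves (a).

For (b), the map $u$ is affine on the open cells of a finite arrangement. By the previous paragraph, we may assume that $\Gamma'$ meets one of these cells. There the classifier is locally invariant under translations by a subspace of dimension at least $m-k$. The normal is constant in those directions, so the rank is at most $(m-1)-(m-k)=k-1$.

For (c), consider the analytic function
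$$H(w,z)=\det\begin{pmatrix}\nabla^2f_w(z)&\nabla f_w(z)\\ \nabla f_w(z)^\top&0\end{pmatrix}.$$
It is nonzero exactly when $\nabla f_w(z)\ne0$ and the level set through $z$ has rank $m-1$ there.

The function $H$ is not identically zero. For an RBF expansion, keep one nonzero coefficient, so that the level sets are spheres. For a sigmoid network, choose the weights so that $f_w=g(\sum_i\sigma(z_i))$ with $g'>0$. The inner sum has nonzero gradient and negative definite Hessian on $\mathcal Z$.

Hence, for almost every $w$, the set $\{z:H(w,z)\ne0\}$ is dense in $\mathcal Z$. Its image under $f_w$ is a dense tame subset of the interval $f_w(\mathcal Z)$, so it omits only finitely many points of that interval. Thresholds in this image give rank $m-1$. Thresholds outside $f_w(\mathcal Z)$ give constant classifiers. $\square$

**Proof of Corollary 4.4.** On the bounded set $\mathcal Z$, the architecture represents every affine function by using large hidden biases. Thus $\mathcal V\supset\mathcal V_{sig}$ and $\rho_{\mathcal V}\le\rho_{\mathcal V_{sig}}$.

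Conversely, each $\sigma\circ f_w$ is an average of indicators of the sets $\{f_w>\tau\}$. These sets form a tame family of rank $0$. By Theorem 4.1(i), $d_{\mathcal V_{sig}}\le\epsilon$ implies $d_{\mathcal V}\le C\epsilon\log^{m+1}(1/\epsilon)$ on $\mathcal P_M$. Therefore
$$\rho_{\mathcal V}\big(A,\,C\epsilon\log^{m+1}(1/\epsilon)\big)\ge\rho_{\mathcal V_{sig}}(A,\epsilon),$$
and Theorem 4.1 completes the proof. $\square$

### A.5 Proofs of Theorem 4.5 and Corollary 4.6

We begin by constructing the discriminators. Fix $K\ge1$. Let $e_n$ be the last coordinate vector of $\mathbb R^n$. For a polynomial map $\Phi:\mathbb R^{n-1}\to\mathbb R^n$ of degree less than $K$ and a number $a\ge0$, put
$$U_n(\Phi,a)=\{z\in\mathbb R^n:\ \|z-\Phi(t)-\lambda e_n\|\le a\text{ for some }t\in[0,1]^{n-1},\ \lambda\ge0\}.$$
This is the region above a thickened polynomial patch. For $n=1$ it is a half-line. Let $\mathcal V_K^n$ consist of the products
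$$\prod_{i=1}^n\mathbb I\big((z_1,\dots,z_i)\in U_i(\Phi_i,a_i)\big).$$
The class $\mathcal V_K^m$ is semialgebraic and has at most $2m^2K^{m-1}$ parameters.

**Lemma A.4.** *Let $\{A_w\}$ be a tame family in $(0,1)^n$, and put $b_n=n(n-1)/2$. For all $w$ and $s\in(0,1)$, the function $\mathbb I_{A_w}$ is within $Cs^{K-b_n}$ in $L^1((0,1)^n)$ of a sum of at most $Cs^{-b_n}$ functions from $\pm\mathcal V_K^n$.*

*Proof.* We use induction on $n$. For $n=1$, the set $A_w$ is a union of boundedly many intervals and points, and the claim is clear.

For $n\ge2$, write $z=(x,y)$ with $y\in\mathbb R$. Up to finitely many points, each vertical section of $A_w$ is a union of boundedly many intervals. Their ordered endpoints are tame functions of $(w,x)$. After padding with empty intervals, $\mathbb I_{A_w}$ is almost everywhere a signed sum of boundedly many functions $\mathbb I(y>g(x))$, where $g:(0,1)^{n-1}\to[0,1]$ depends tamely on $w$. It suffices to treat one of them. Put
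$$A^+=\{(x,y)\in(0,1)^{n-1}\times\mathbb R:\ y>g(x)\}.$$

By (T2), the graph of $g$ is covered by $C$ charts with bounded $C^K$ norms. By (T1), we can tamely assign to each $x$ a chart and a preimage of $(x,g(x))$ under that chart. Partition each chart domain into $\lceil1/s\rceil^{n-1}$ equal cubes. For the $j$th pair consisting of a chart and a cube, let $E_j$ be the set of $x$ assigned to that pair. There are at most $Cs^{1-n}$ sets $E_j$, and they partition $(0,1)^{n-1}$. They belong to one tame family, indexed by $w$, the chart and the corners of the cube.

Let $\Phi_j$ be the Taylor polynomial of degree $K-1$ of the chart at the center of the cube, reparametrized to $[0,1]^{n-1}$. The Taylor error is at most $a/2$, where $a=Cs^K$. Put $U_j=U_n(\Phi_j,a)$, and let $x\in E_j$.

- If $(x,y)\in A^+$, then $(x,y)\in U_j$, because $(x,g(x))$ is within $a$ of the patch.
- If $(x,y)\in U_j\setminus A^+$, then $(x,y)$ is within $2a$ of a point on or above the graph. Hence it is within $2a$ of $\partial A^+$.

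By (T3),
$$\Big\|\mathbb I_{A^+}-\sum_j\mathbb I_{E_j}(x)\,\mathbb I_{U_j}(x,y)\Big\|_{L^1((0,1)^n)}\le Cs^K.$$
Now replace each $\mathbb I_{E_j}$ using the induction hypothesis. This produces at most $Cs^{1-n-b_{n-1}}=Cs^{-b_n}$ terms. It adds an error of at most $Cs^{1-n}s^{K-b_{n-1}}=Cs^{K-b_n}$. $\square$

**Proof of the upper bound in Theorem 4.5.** Lemma A.4 with $s=\epsilon^{1/K}$ shows that every tame $A$ satisfies
$$\rho_{\mathcal V_K^m}(A,\epsilon)\le Cs^{-b_m}\epsilon+CMs^{K-b_m}\le C\epsilon^{1-b_m/K}.\tag{A.5}$$
For $p\ge2m^2$, take $K=\lfloor(p/(2m^2))^{1/(m-1)}\rfloor$. This gives $1-\alpha_p\le b_m/K\le C_mp^{-1/(m-1)}$. For smaller $p$, use $\alpha_p\ge0$ and enlarge $C_m$. $\square$

**Proof of the lower bound in Theorem 4.5.** Let $\mathcal V$ be a $p$-parameter class. We find a polynomial boundary that no level set of a discriminator follows closely over a large region.

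Write $z=(x,y)$ with $x\in(0,1)^{m-1}$, and put $V_{w,\tau}=\{z:v(w,z)>\tau\}$. Let $F_{w,\tau}$ be the set of $(x,y)\in\mathcal Z$ such that $y$ is a boundary point of the section of $V_{w,\tau}$ over $x$. These sets form a tame family, and their vertical sections are finite.

Let $K$ be the least integer with
$$D:=\binom{K+m-1}{m-1}>p+m+1.$$
Then $K+1\le C_mp^{1/(m-1)}$. Fix points $x_1,\dots,x_D\in[0,1]^{m-1}$ at which interpolation by polynomials of degree at most $K$ is uniquely solvable. Let $J$ be the set of such polynomials $g$ for which there are $w,\tau,x$ and $s>0$ with
$$\big(x+sx_i,\ g(x+sx_i)\big)\in F_{w,\tau}\qquad(i=1,\dots,D).$$
Each tuple $(w,\tau,x,s)\in\mathbb R^{p+m+1}$ admits only finitely many $g$. By (T1), $\dim\overline J\le p+m+1<D$. We can therefore choose a polynomial $\varphi\notin\overline J$ of degree at most $K$ with $1/4<\varphi<3/4$ on $[0,1]^{m-1}$. Let $A=\{(x,y)\in\mathcal Z:y>\varphi(x)\}$.

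For $0<\delta<1/4$, define the tame family
$$E_{w,\tau,\delta}=\{x:\ |y-\varphi(x)|\le\delta\text{ for some }(x,y)\in F_{w,\tau}\}.$$
Suppose this set contains a cube $x+s[0,1]^{m-1}$. Interpolation gives $g\in J$ with $|g-\varphi|\le\delta$ at all the points $x+sx_i$. The coefficients of $g-\varphi$ are then at most $C\delta s^{-K}$ in absolute value. Since $\varphi$ has positive distance from $J$, we obtain $s\le C\delta^{1/K}$. Every point of $E_{w,\tau,\delta}$ is thus within $C\delta^{1/K}$ of the boundary of that set. By (T3),
$$\operatorname{vol}E_{w,\tau,\delta}\le C\delta^{1/K}.$$

Let $\nu$ have density $\operatorname{sign}(y-\varphi(x))\,\mathbb I(|y-\varphi(x)|<\delta)$. It has total mass $0$, and $\nu(A)=\delta$. If $x\notin E_{w,\tau,\delta}$, the indicator of $V_{w,\tau}$ is constant on the segment $|y-\varphi(x)|<\delta$. That segment contributes nothing to $\nu(V_{w,\tau})$. Hence $|\nu(V_{w,\tau})|\le C\delta^{1+1/K}$. Integrating over $\tau\in[0,1]$ gives
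$$\sup_w\Big|\int v(w,\cdot)\,d\nu\Big|\le C\delta^{1+1/K}.$$

Let $\mathbb P_0$ and $\mathbb P_1$ be the uniform law plus and minus $\min\{1,M-1\}\,\nu$, and take $\delta=c\,\epsilon^{K/(K+1)}$. We obtain $\rho_{\mathcal V}(A,\epsilon)\ge c\,\epsilon^{K/(K+1)}$. Therefore
$$1-\alpha(\mathcal V)\ge\frac1{K+1}\ge c_mp^{-1/(m-1)}.\qquad\square$$

**Proof of Corollary 4.6.** Choose $K$ with $b_m/K<\min\{\eta,1\}$. By the Tarski–Seidenberg theorem, there is $q=q(m,K)$ such that every member of $\mathcal V_K^m$ is the indicator of a Boolean combination of at most $q$ sets $\{g>0\}$ with $\deg g\le q$. By Lemma A.3, $d_{\mathcal V_{sig,q}}\le\epsilon$ implies $d_{\mathcal V_K^m}\le C\epsilon\log^q(1/\epsilon)$ on $\mathcal P_M$. Inserting this into (A.5) gives $\rho_{\mathcal V_{sig,q}}(A,\epsilon)=O(\epsilon^{1-\eta})$ for every tame $A$. $\square$
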